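# Maximizing Agreements with Any Rule: A Constant Number of Clusters Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a *rule* $P:D^r\to\{\pm1\}$ on an arbitrary, possibly infinite, set of labels. We are given weighted $r$-tuples of vertices, each marked "+" or "−", and we compete with the vertex labeling under which $P$ agrees with the most marks. Correlation clustering is the case where $P$ is equality. We determine the best approximation ratio for *every* $P$ when the algorithm may answer using any rule of bounded VC dimension. The ratio is exactly $1/(1+\Delta)$, where $\Delta$ is the uniform distance from $P$ to the sums of bounded inner products between pairs of its arguments. One semidefinite program attains this ratio up to $\varepsilon$, and it outputs only *a constant number of clusters* and a table of predictions. Doing better is Unique Games-hard, however many labels are used.

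For similarity rules on pairs that admit three mutually dissimilar labels, we also classify the problem in which the algorithm must use $P$ itself. Beating the trivial ratio $1/2$ is Unique Games-hard if $P$ has finite VC dimension and zero margin, and is possible in polynomial time otherwise. A bounded number of labels beats $1/2$ exactly when the margin is positive, and then *three labels* suffice.

**Applications and Related Work.** Correlation clustering is due to Bansal, Blum and Chawla [2]. Swamy [24] obtained the ratio 0.7666 for maximizing agreements, and Charikar, Guruswami and Wirth [5] independently obtained 0.7664. García-Soriano and Miyauchi [9] recently placed the threshold between 0.7818 and 0.802, the upper bound assuming the Unique Games Conjecture. We do not narrow that interval.

We start from a different feature of [24]. Its algorithm needs only six clusters, which Swamy interprets as a statement about agnostic learning. Similarity can be modeled by many other hypothesis classes, such as overlapping clusters, nearby points, or signs of low-rank matrices. Which of them can be fitted efficiently? Can an efficient learner gain anything from a class richer than a few clusters? We answer the first question completely in the agnostic setting. The answer to the second is no, in the worst case, for all rules of bounded VC dimension.

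On finite domains, Håstad [13] showed that binary constraints always admit a nontrivial approximation, and Raghavendra [22] showed that a semidefinite program is optimal under the Unique Games Conjecture. Austrin and Håstad [1] let the algorithm change a Boolean predicate, and found that quadratic functions decide whether this helps. Their work is the closest precedent for $\Delta$.

On infinite domains, tight hardness is known for orderings [12] and phylogenies [7], through coarsening arguments specific to those structures. When both rules are the order relation, our lower bound is essentially the theorem of [12] on acyclic subgraphs.

Our lower bounds are reductions from Unique Games [16]. A proof of the conjecture has been announced [21], and we use only its statement. Optimality among randomized algorithms also assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Our Techniques.** The algorithm combines the hinge loss of maximum-margin matrix factorization [23] with rounding by several random hyperplanes [10, 24]. Most of the work is in showing that nothing does better.

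Duality gives two distributions that $P$ distinguishes although their pairwise statistics almost coincide. We place them in the usual long-code reduction [17, 22]. Its standard analysis needs a bounded alphabet, whereas a cheating solution may give every vertex its own label.

We therefore prove that a set of bounded VC dimension which is rare for independent strings is also rare for correlated strings. This lets us shrink the alphabet. A related qualitative fact, that Gap Hamming has no completion of bounded VC dimension, was proved by Bourneuf, Kiladjian and Thomassé [3]. The smaller alphabet still depends on the two distributions. To finish, we prove a Gaussian comparison that depends only on the VC dimension and not on the alphabet.

## 1 Problem Description

Fix $r\ge2$. An *instance* is a finite set $V$ with a probability distribution on *examples* $(e,s)$. Here $e=(v_1,\dots,v_r)$ is a tuple of distinct vertices and $s\in\{\pm1\}$. A tuple may occur with both signs. For a rule $P:D^r\to\{\pm1\}$, put
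$$\mathrm{err}_P=\min_{f:V\to D}\Pr\bigl[P(f(v_1),\dots,f(v_r))\ne s\bigr],\qquad OPT=1-\mathrm{err}_P .$$

A two-valued function of $r$ arguments has *VC dimension at most $d$* if the following holds for each $j$: the functions obtained by fixing the $j$th argument shatter no $d+1$ settings of the other arguments. Sets are identified with their indicators. Substituting a map into each argument does not increase the VC dimension. By Sauer's lemma, $m$ settings of the other arguments exhibit at most $(m+1)^d$ patterns, and at most $(em/d)^d$ if $m\ge d\ge1$. Since $(10e)^2<2^{10}$, the set on which two functions of VC dimension at most $d$ differ has VC dimension at most $10d$.

A *$k$-cluster hypothesis* is a partition of $V$ into at most $k$ clusters, together with a sign for each $r$-tuple of clusters. It uses a rule of VC dimension at most $\log_2k$. Every rule defined by finitely many polynomial inequalities in real coordinates also has finite VC dimension.

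A *kernel* is a finite sum of functions $p(a_j)\cdot q(a_l)$ with $j\neq l$, where $p,q$ are bounded maps from $D$ to a real Hilbert space. Taking direct sums, we can write any kernel as
$$K(a_1,\dots,a_r)=\sum_{j<l}p_j(a_j)\cdot p_l(a_l).$$
It has *norm at most $B$* if this can be done with $\|p_j(a)\|^2\le B$ for all $j,a$. Define
$$\Delta=\Delta(P)=\inf_K\ \sup_{a\in D^r}|P(a)-K(a)|\in[0,1],\qquad e_P(\eta)=\min\Bigl\{\frac12,\frac{\eta}{1-\Delta}\Bigr\},$$
with $e_P\equiv\frac12$ when $\Delta=1$. We show that $e_P(\eta)$ is the least error that can be guaranteed efficiently when $\mathrm{err}_P\le\eta$, for every $\eta>0$.

For example, let $D$ be infinite and let $P=+1$ when all $r$ labels are equal. If $\phi$ is the fraction of equal pairs, the kernel $2\phi-2+2/r$ shows that $\Delta\le1-2/r$. For the converse, compare two distributions on tuples of $r$ randomly permuted labels. In the first, a random position differs from the common label of the others. In the second, all labels are equal with probability $1-2/r$, and otherwise all are distinct. Every kernel has the same mean under both, so $\Delta=1-2/r$. The optimal ratio for this rule is therefore $r/(2r-2)$.

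### 1.1 A Semidefinite Program.

Suppose $\Delta<1$ and fix $0<\gamma<1-\Delta$. Choose $B$ so that some kernel $K$ of norm at most $B$ satisfies $|P-K|\le1-\gamma$. We use a unit vector $x_{v,j}$ for each vertex $v$ and position $j$:
$$\begin{aligned}\min\quad&\mathrm E_{(e,s)}\ \tfrac12\bigl(1-sK_e/\gamma\bigr)_+&&\text{(SP)}\\ \text{s.t.}\quad&K_e=B\sum_{j<l}x_{v_j,j}\cdot x_{v_l,l}&&\text{for all }e,\\ &x_{v,j}\cdot x_{v,j}=1&&\text{for all }v,j.\end{aligned}$$
The program depends on $P$ only through $r$ and $B/\gamma$. We ignore the arbitrarily small error incurred in solving it.

LEMMA 1.1. *The value of (SP) is at most $\mathrm{err}_P/\gamma$.*

*Proof.* Let $f$ be an optimal labeling. Extend each $p_j(f(v))/\sqrt B$ to a unit vector using a new orthogonal direction. On an agreement $sK_e\ge\gamma$, so the cost is 0. On a disagreement $sK_e\ge\gamma-2$, so the cost is at most $1/\gamma$. ∎

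## 2 The Algorithm

Solve (SP) and draw $n$ independent random hyperplanes through the origin. Put $u$ and $v$ in the same cluster if, for every $j$, no hyperplane separates $x_{u,j}$ from $x_{v,j}$. This gives at most $2^{rn}$ clusters. For each tuple of clusters, predict the sign that has the greater weight among its examples. If $\Delta=1$, skip (SP) and use one cluster.

**Analysis.** The clusters retain enough information to recover $K_e$ approximately.

LEMMA 2.1. *There is an estimate $\widehat K_e$, determined by the clusters of $v_1,\dots,v_r$, with $\mathrm E|\widehat K_e-K_e|\le r^2B/\sqrt n$.*

*Proof.* Let $\phi_{jl}$ be the fraction of hyperplanes separating $x_{v_j,j}$ from $x_{v_l,l}$. The mean of $\pi\phi_{jl}$ is the angle between these vectors, and its standard deviation is at most $\pi/(2\sqrt n)$. Take $\widehat K_e=B\sum_{j<l}\cos(\pi\phi_{jl})$ and use that cosine is 1-Lipschitz. ∎

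THEOREM 2.1. *For every rule $P$ and $\varepsilon>0$, there are a constant $k$ and a randomized polynomial-time algorithm that returns a $k$-cluster hypothesis of expected error at most $e_P(\mathrm{err}_P)+\varepsilon$. Its expected agreement is at least $\bigl(\frac1{1+\Delta}-2\varepsilon\bigr)OPT$.*

*Proof.* Majority predictions have error at most $1/2$, which settles the case $\Delta=1$. Otherwise draw $\xi$ uniformly from $[-\gamma,\gamma]$ and consider the table that predicts $\mathrm{sign}(\widehat K_e-\xi)$. It errs on $(e,s)$ with probability at most $\frac12(1-s\widehat K_e/\gamma)_+$. The majority table is at least as good. By the two lemmas, its expected error is at most
$$\frac{\mathrm{err}_P}{\gamma}+\frac{r^2B}{2\gamma\sqrt n}.$$
Take $\gamma$ close to $1-\Delta$, and then take $n$ large.

For the ratio, average $\frac12$ and $1-\frac\eta{1-\Delta}$ with weights $\frac{2\Delta}{1+\Delta}$ and $\frac{1-\Delta}{1+\Delta}$. This gives $1-e_P(\eta)\ge\frac{1-\eta}{1+\Delta}$, which proves the claim when $OPT\ge\frac12$. When $OPT<\frac12$, the algorithm's agreement exceeds $OPT$. ∎

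## 3 The Lower Bound

### 3.1 Two Distributions.

We write $\mathrm E_\pm$ for expectations under a pair of distributions indexed by signs, and $\mathrm{sd}_\beta$ for standard deviation under $\beta$.

LEMMA 3.1. *Let $0<t<\Delta$ and $\delta>0$. There are a finite set $\Omega\subseteq D$, a distribution $\beta$ of full support on $\Omega$, and distributions $\nu_+,\nu_-$ on $\Omega^r$ such that:*

1. *$\nu_+$ and $\nu_-$ have the same marginal in each position;*
2. *$\mathrm E_+P-\mathrm E_-P\ge2t$;*
3. *$|\mathrm E_+f(a_j)g(a_l)-\mathrm E_-f(a_j)g(a_l)|\le\delta\,\mathrm{sd}_\beta(f)\,\mathrm{sd}_\beta(g)$ for all $j\ne l$ and $f,g:\Omega\to\mathbb R$.*

*Proof.* Fix $t<t'<\Delta$ and a large $B$. There is a finite $\Omega$ such that no kernel of norm at most $B$ is within $t'$ of $P$ on $\Omega^r$. Otherwise compactness of $[-B,B]^{([r]\times D)^2}$ would give a positive semidefinite Gram matrix defining such a kernel on all of $D^r$.

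The kernels of norm at most $B$ on $\Omega^r$ form a compact convex set. The minimax theorem gives $M:\Omega^r\to\mathbb R$ with $\|M\|_1=1$ and $\langle M,P-K\rangle>t'$ for all of them. Thus $\langle M,P\rangle>t'$, and $\langle M,K\rangle\le1/B$ for every kernel of norm at most 1.

By semidefinite duality, there are numbers $y_j(a)\ge0$ of total sum at most $1/B$ such that, for all real functions $f_j$,
$$\Bigl\langle M,\sum_{j<l}f_j(a_j)f_l(a_l)\Bigr\rangle\le\sum_{j,a}y_j(a)f_j(a)^2.$$
Choose $\beta$ of full support with $y_j\le2\beta/B$ for all $j$, and put $\delta_0=4/B$. Keep only two of the functions, take them to be $cf$ and $\pm g/c$, and optimize $c$. We obtain
$$|\langle M,f(a_j)g(a_l)\rangle|\le\delta_0\|f\|_{L^2(\beta)}\|g\|_{L^2(\beta)}.\tag{3.1}$$
In particular, each marginal $M_j$ has $\|M_j\|_1\le\delta_0$, and the total mass $m_0$ of $M$ has $|m_0|\le\delta_0$. Set
$$M'=M-\sum_j\beta^{\otimes(j-1)}\otimes M_j\otimes\beta^{\otimes(r-j)}+(r-1)m_0\,\beta^{\otimes r}.$$
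Then $\|M'-M\|_1\le2r\delta_0$, and the marginal of $M'$ in each position vanishes. So $\langle M',f(a_j)g(a_l)\rangle$ is unchanged when $f,g$ are centered under $\beta$. For centered $f,g$ it equals $\langle M,f(a_j)g(a_l)\rangle$, which (3.1) bounds. The distributions $\nu_\pm=(|M'|\pm M')/\|M'\|_1$ therefore have all three properties once $B$ is large. ∎

### 3.2 Rules of Bounded VC Dimension.

We first show that these rules cannot detect a small change in a Gaussian covariance, whatever the dimension.

LEMMA 3.2. *Let $(G_1,\dots,G_r)$ be a centered Gaussian vector, divided into $r$ blocks, with covariance $\Sigma_+$ or $\Sigma_-$. Suppose that $\Sigma_+\succeq\kappa I$, that the diagonal blocks of $\Sigma_+$ and $\Sigma_-$ agree, and that the other blocks differ by at most $\delta$ in operator norm. Let $m$ be a positive integer with $2r\sqrt m\,\delta\le\kappa$. Then every measurable $\pm1$-valued function $\Phi(G_1,\dots,G_r)$ of VC dimension at most $d$ satisfies*
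$$|\mathrm E_+\Phi-\mathrm E_-\Phi|\le2r\sqrt{2d\ln(m+1)/m}.$$

*Proof.* Pass from $\Sigma_+$ to $\Sigma_-$ in $r$ steps, replacing block row and column $j$ at step $j$. Each intermediate matrix is within $r\delta$ of $\Sigma_+$, so it is $\succeq\frac\kappa2I$.

Consider step $j$. Write $Y=G_j$, and write $X$ for the other blocks. Only $\mathrm{Cov}(X,Y)$ changes, say from $C_+$ to $C_-$, and $\|C_+-C_-\|\le r\delta$. Before the change, $(X,Y)$ is a Gaussian $(X_0,Y_0)$ plus independent noise of covariance $\frac\kappa2I$. Adding $m$ independent copies of the noise to $X_0$, and one to $Y_0$, gives a vector $(X^1,\dots,X^m,Y)$ with covariance $\succeq\frac\kappa2I$.

For $\sigma\in\{\pm1\}^m$, change each $\mathrm{Cov}(X^i,Y)$ to $C_{\sigma_i}$. This perturbation has norm at most $r\sqrt m\,\delta\le\kappa/2$, so the result is still a covariance matrix. Draw $\sigma$ uniformly, and then draw the corresponding Gaussian vector. The quantity
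$$\mathrm E\ \frac1m\sum_i\sigma_i\Phi(X^i,Y)$$
is half the decrease of $\mathrm E\Phi$ at this step.

The vector $(X^1,\dots,X^m)$ is independent of $\sigma$. Once it is fixed, the pattern $(\Phi(X^i,Y))_i$ lies in a set of size at most $(m+1)^d$. Uniform signs have expected maximum correlation at most $\sqrt{2\ln N/m}$ with $N$ fixed patterns. Applying this to $\Phi$ and $-\Phi$ bounds the absolute value of the displayed quantity by $\sqrt{2d\ln(m+1)/m}$. Sum over the steps. ∎

The next lemma is a weak form of reverse hypercontractivity [20]. We include a short proof.

LEMMA 3.3. *Let $(x_i,y_i)$, $i\le R$, be independent pairs. Suppose each takes every value of a finite product set with probability at least $\theta$. Put $N=1+\lceil\theta^{-2}\rceil$. Then for all sets $\mathcal A,\mathcal B$,*
$$\Pr[x\in\mathcal A,\ y\in\mathcal B]\ge\bigl(\Pr[x\in\mathcal A]\Pr[y\in\mathcal B]\bigr)^N.$$

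*Proof.* We prove that $\mathrm E[(F(x)G(y))^N]\ge(\mathrm EF\cdot\mathrm EG)^N$ for all $F,G\ge0$. By conditioning on one pair and using induction, it suffices to treat $R=1$. Normalize so that $\mathrm EF=\mathrm EG=1$. Let $a=\mathrm E(F-1)_+^2+\mathrm E(G-1)_+^2$, and define $b$ likewise with negative parts.

The joint law is $\theta$ times the product of its marginals, plus $1-\theta$ times another coupling of those marginals. For $u\ge0$,
$$u^N-1-N(u-1)=(u-1)^2\sum_{i=0}^{N-2}(N-1-i)u^i .$$
The sum is at least $N-1$, and it is at least $\binom N2$ if $u\ge1$. So under the product law, $\mathrm E(FG)^N\ge1+\binom N2a+(N-1)b$. Under the other coupling,
$$\mathrm E(FG)^N\ge1+N\,\mathrm E(F-1)(G-1)\ge1-N\Bigl(\frac a{2\theta}+\frac{\theta b}2\Bigr).$$
By the choice of $N$, the mixture of these two bounds is at least 1. ∎

LEMMA 3.4. *Let $\mu$ be a distribution of full support on a finite set $\Omega^r$, and let $\mu_0$ be the product of its marginals. For every $d$ there is $C\ge1$ such that, for every $R$ and every $S\subseteq(\Omega^R)^r$ of VC dimension at most $d$,*
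$$\mu^{\otimes R}(S)\le C\,\mu_0^{\otimes R}(S)^{1/C}.$$

*Proof.* Inequalities of this form compose. We may therefore move from $\mu$ to $\mu_0$ in any number of steps that does not depend on $R$.

Make one position at a time independent of the others. Write $y$ for that position and $x$ for the rest. The distributions before and after this change have full support, the same $x$-marginal $\alpha$, and the same $y$-marginal. Let $p>0$ be a lower bound on their atoms, and put $m=d+1$. After subdividing the segment between them, it suffices to compare two such distributions $\mu,\mu'$ with $\|\mu'-\mu\|_\infty\le p^m/(2m)$.

Let $\lambda(x_1,\dots,x_m,y)=\mu(y)\prod_i\mu(x_i\mid y)$, whose atoms are at least $p^m$. Suppose $a=\mu^{\otimes R}(S)>0$. By Jensen's inequality, under $\lambda^{\otimes R}$ all $m$ pairs of strings $(x_i,y)$ lie in $S$ with probability at least $a^m$.

For any strings $x_1,\dots,x_m$, some set $\sigma\subseteq[m]$ is *missing*, meaning that no string $y'$ has $\{i:(x_i,y')\in S\}=\sigma$. Hence there is a fixed $\sigma$ for which the events
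$$\mathcal A=\{\sigma\text{ is missing}\},\qquad\mathcal B=\{(x_i,y)\in S\text{ for all }i\in\sigma\}$$
satisfy $\lambda^{\otimes R}(\mathcal A\cap\mathcal B)\ge(a/2)^m$. On $\mathcal A\cap\mathcal B$, some $i\notin\sigma$ must have $(x_i,y)\in S$. In particular $\sigma\neq[m]$.

We now change the law of just those pairs. Define
$$\lambda'=\lambda+\sum_{i\notin\sigma}(\mu'-\mu)(x_i,y)\prod_{l\ne i}\alpha(x_l).$$
Both marginals of $\mu'-\mu$ vanish. It follows that $\lambda'$ is a distribution with atoms at least $\theta=p^m/2$, and that:

- $(x_1,\dots,x_m)$ has the same law under $\lambda'$ as under $\lambda$;
- so does $(x_\sigma,y)$, where $x_\sigma=(x_i)_{i\in\sigma}$;
- $(x_i,y)$ has law $\mu'$ under $\lambda'$ for each $i\notin\sigma$.

Condition on the strings $x_\sigma$. Then $\mathcal A$ depends only on the other $x_i$, and $\mathcal B$ depends only on $y$. Their conditional probabilities $p_{\mathcal A},p_{\mathcal B}$ are the same under the two laws. Lemma 3.3 and Jensen's inequality give
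$$\lambda'^{\otimes R}(\mathcal A\cap\mathcal B)\ge\mathrm E\bigl[(p_{\mathcal A}p_{\mathcal B})^N\bigr]\ge\bigl(\mathrm E\min\{p_{\mathcal A},p_{\mathcal B}\}\bigr)^{2N}\ge(a/2)^{2mN}.$$
By a union bound over $i\notin\sigma$, the left side is at most $m\,\mu'^{\otimes R}(S)$. This is an inequality of the required form. ∎

### 3.3 The Reduction.

We use two published results.

*Covering* [14]. For all $d$ and $\theta>0$ there is $k$ with the following property. Given a family of functions of VC dimension at most $d$ and a finitely supported distribution on their domain, some subfamily of size at most $k$ approximates every member with disagreement probability at most $\theta$.

*Invariance* [19], in the vector form of [15, Section 3]. Let $\xi$ be a centered, finitely supported random vector, and let $G$ be a centered Gaussian with the same covariance. Consider polynomials in $R$ independent copies of $\xi$, with at most one variable from each copy in each monomial. Let $T$ multiply the terms of degree $i$ by $(1-\kappa)^i$. Write $\mathrm{Inf}_i(h)=\mathrm E\|h-\mathrm E_ih\|^2$, where $\mathrm E_i$ averages over copy $i$.

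Given the law of $\xi$ and $\kappa,\varepsilon,N,A>0$, there is $\tau>0$, independent of $R$, for which the following holds. Suppose $h$ has at most $N$ components, each of the form $Th'$ with $\mathrm Eh'^2\le1$ and each with all influences at most $\tau$. Then for every $A$-Lipschitz $\Psi$, replacing the copies of $\xi$ by copies of $G$ changes $\mathrm E\Psi(h)$ by at most $\varepsilon$.

A *unique game* is a distribution on the edges $wu$ of a bipartite graph, with a permutation $\pi_{wu}$ of $[R]$ on each edge. An assignment $\ell$ satisfies $wu$ if $\ell(u)=\pi_{wu}(\ell(w))$, and the value is the largest satisfiable weight. The Unique Games Conjecture says that for every $\zeta>0$ there is $R$ such that it is NP-hard to tell value at least $1-\zeta$ from value at most $\zeta$.

Fix $d\ge1$ and $0<\varepsilon<\Delta$, and put $\kappa=\varepsilon/r$. Choose $m$ so that the bound in Lemma 3.2 is at most $\varepsilon$. Apply Lemma 3.1 with $t=\Delta-\varepsilon$ and $\delta=\kappa/(2r\sqrt m)$. Obtain $\mu_\pm$ from $\nu_\pm$ by replacing each position, independently with probability $\kappa$, by a sample from $\beta$. These two distributions have full support and common marginals $\alpha_1,\dots,\alpha_r$.

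Given a unique game, create a vertex $(u,j,x)$ for each right vertex $u$, position $j$ and string $x\in\Omega^R$. Generate an example as follows.

1. Choose a uniform sign $s$. Choose $w$ from its marginal, and independent neighbors $u_1,\dots,u_r$ from the conditional edge distribution.
2. Draw $(z^1,\dots,z^r)$ from $\mu_s^{\otimes R}$. Obtain $x^j$ from $z^j$ by resampling each coordinate from $\alpha_j$, independently with probability $\kappa$.
3. Output the sign $s$ and the tuple whose $j$th vertex is $(u_j,j,x^j\circ\pi_{wu_j}^{-1})$.

The instance has polynomial size, and its weights can be rounded to rationals with negligible effect.

LEMMA 3.5. *If the game has value at least $1-\varepsilon/r$, then $\mathrm{err}_P\le\frac{1-\Delta}2+4\varepsilon$.*

*Proof.* Let $\ell$ be an optimal assignment, and give $(u,j,x)$ the label $x_{\ell(u)}$. Except with probability $3\varepsilon$, all $r$ edges are satisfied and neither round of noise touches coordinate $\ell(w)$. The labels are then a sample from $\nu_s$. On such a sample, $P$ errs with probability $\frac12-\frac14(\mathrm E_+P-\mathrm E_-P)\le\frac{1-t}2$. ∎

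LEMMA 3.6. *There is $\zeta>0$, independent of $R$, such that if the game has value at most $\zeta$, then $\mathrm{err}_Q\ge\frac12-3\varepsilon$ for every rule $Q$ of VC dimension at most $d$, on any set of labels.*

*Proof.* Let $L$ be the label set of $Q$. A labeling consists of tables $F_{u,j}:\Omega^R\to L$.

*Reducing the number of labels.* Consider the *independent experiment*, in which step 2 instead draws each $x^j$ independently from $\alpha_j^{\otimes R}$. Let $\theta>0$ be small, and let $k$ be the covering bound for $d$ and $\theta$.

In this experiment, conditioned on $u_j=u$, the $j$th vertex is independent of the other vertices, because $\alpha_j^{\otimes R}$ is invariant under permutations. Apply the covering bound to the functions obtained by fixing argument $j$ of $Q$, using the conditional law of the other $r-1$ labels. Replace each value of $F_{u,j}$ by its representative. Doing this for all $u$ changes the prediction with probability at most $\theta$. Treat $j=1,\dots,r$ in turn. From now on, $F_{u,j}$ denotes the resulting table, which takes at most $k$ values.

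The $r$ labels are also independent conditioned on $w$. The same procedure gives maps $\psi_{w,j}:L\to L$, each with at most $k$ values, such that applying $\psi_{w,j}$ to the $j$th label for all $j$ changes the prediction with probability at most $r\theta$. Call the outcome the *reduced prediction*.

Fix $s,w,u_1,\dots,u_r$. The original and reduced predictions differ on a set of $(x^1,\dots,x^r)$ of VC dimension at most $10d$. On average, this set has probability at most $2r\theta$ in the independent experiment. By Lemma 3.4 and Jensen's inequality, its average probability in the real experiment is at most $C(2r\theta)^{1/C}$. The constant $C$ does not depend on $\theta$ or $R$. Fix $\theta$, and hence $k$, so that this bound is at most $\varepsilon$.

*Small influences.* Let $h_{w,j}(z)$ be the probability vector of the reduced $j$th label, given $w$ and $z^j=z$. Given $w$ and $s$, the mean reduced prediction is
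$$\mathrm E\,\widetilde Q\bigl(h_{w,1}(z^1),\dots,h_{w,r}(z^r)\bigr),\tag{3.2}$$
where $\widetilde Q$ is the multilinear extension of $Q$. Call $w$ *quiet* if $\mathrm{Inf}_i(h_{w,j})\le\tau$ for all $i,j$, where $\tau$ is chosen below.

Let $\chi$ be a vector listing an orthonormal basis of the mean-zero functions in $L^2(\beta)$, and put $\chi_j=\chi-\mathrm E_{\alpha_j}\chi$. Each $h_{w,j}$ is a multilinear polynomial in $\chi_j(z_1),\dots,\chi_j(z_R)$, and this polynomial does not depend on $s$. Because of the resampling in step 2, it is the image under $T$ of a function with values in a probability simplex.

Let $\Sigma_s$ be the covariance of $\xi=(\chi_1(a_1),\dots,\chi_r(a_r))$ for $a\sim\mu_s$. Conditioning on the sample from $\nu_s$ and on the set of replaced positions shows that $\Sigma_s\succeq\kappa I$. By Lemma 3.1, the diagonal blocks of $\Sigma_+$ and $\Sigma_-$ agree, and the other blocks differ by at most $\delta$.

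Let $\Psi$ project each of its $r$ arguments onto the simplex and then apply $\widetilde Q$. It is $r\sqrt k$-Lipschitz. Choose $\tau$ so that invariance applies with error $\varepsilon$ for both signs. For quiet $w$, the mean (3.2) is then within $\varepsilon$ of its Gaussian version, which has covariance $\Sigma_s\otimes I_R$.

Append an independent standard Gaussian coordinate to each block $G_j$, and use it to sample a label from the projected probability vector. The Gaussian version becomes $\mathrm E_s\,Q(g_1(G_1),\dots,g_r(G_r))$, for measurable, finitely valued maps $g_j$ that do not depend on $s$. This function has VC dimension at most $d$, so Lemma 3.2 applies. Hence, for quiet $w$, the values of (3.2) for the two signs differ by at most $3\varepsilon$.

*Large influences.* Let $\varphi_{u,j}$ be the image under $T$ of the indicator vector of $F_{u,j}$. Each of its influences is at most 1, and their sum is at most $\max_i i(1-\kappa)^{2i}\le1/\kappa$. Give $u$ the list of coordinates that have influence at least $\tau/(2k)$ on some $\varphi_{u,j}$. This list depends only on $u$ and has size at most $2kr/(\kappa\tau)$.

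Suppose $\mathrm{Inf}_i(h_{w,j})>\tau$. The function $h_{w,j}(z)$ is an average over $u$ of the vectors $\varphi_{u,j}(z\circ\pi_{wu}^{-1})$, with components merged according to $\psi_{w,j}$. Merging at most $k$ components multiplies squared norms by at most $k$. By convexity,
$$\mathrm E_{u\mid w}\,\mathrm{Inf}_{\pi_{wu}(i)}(\varphi_{u,j})>\tau/k.$$
So $\pi_{wu}(i)$ is in the list of $u$ with probability at least $\tau/(2k)$.

Assign such an $i$ to each $w$ that is not quiet, and a random list element to each $u$ whose list is nonempty. The expected satisfied weight is at least $\Pr[w\text{ is not quiet}]\cdot\kappa\tau^2/(4k^2r)$. For $\zeta=\varepsilon\kappa\tau^2/(4k^2r)$, it follows that $w$ is quiet with probability at least $1-\varepsilon$.

The reduced prediction therefore has error at least $\frac12-\frac14(3\varepsilon+2\varepsilon)$. The original prediction differs from it with probability at most $\varepsilon$. ∎

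THEOREM 3.1. *Let $P$ be any rule, let $d\ge1$, and let $\eta,\varepsilon>0$. There is a polynomial-time reduction from Unique Games such that:*

- *yes-instances give $\mathrm{err}_P\le\eta$;*
- *no-instances give $\mathrm{err}_Q\ge e_P(\eta)-\varepsilon$ for all rules $Q$ of VC dimension at most $d$.*

*Consequently, both the error bound and the ratio $1/(1+\Delta)$ of Theorem 2.1 are optimal among algorithms whose predictions come from rules of bounded VC dimension.*

*Proof.* For any small $\varepsilon'>0$, Lemmas 3.5 and 3.6 give instances with $\mathrm{err}_P\le\eta_0=\frac{1-\Delta}2+4\varepsilon'$ in the first case and $\mathrm{err}_Q\ge\frac12-3\varepsilon'$ in the second. If $\Delta=0$, a single tuple carrying both signs with equal weight has these properties.

Give this instance weight $\omega=\min\{1,\eta/\eta_0\}$. Put the remaining weight on one example with new vertices and a sign that $P$ attains. The two bounds become $\omega\eta_0\le\eta$ and $\omega(\frac12-3\varepsilon')$, and the latter tends to $e_P(\eta)$ as $\varepsilon'\to0$. For the ratio, the instances before reweighting separate agreement $\frac{1+\Delta}2-4\varepsilon'$ from agreement $\frac12+3\varepsilon'$. ∎

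## 4 Similarity Rules

Now let $r=2$. We say that $P$ has *positive margin* if there are $\gamma>0$ and vectors $p_a,q_a$ in the unit ball of a Hilbert space with $P(a,b)\,p_a\cdot q_b\ge\gamma$ for all $a,b$. Otherwise $P$ has *zero margin*. Positive margin is equivalent to bounded public-coin communication complexity [18].

LEMMA 4.1. *If $P$ has positive margin then $\Delta=0$. Otherwise $\Delta=1$.*

*Proof.* If $\Delta<1$, rescaling an approximating kernel gives positive margin. Conversely, suppose $\gamma\le P\cdot K\le1$ for a kernel $K$. For $r=2$, kernels are closed under products by tensoring, so every polynomial in $K$ is a kernel. Polynomials approximate the sign function uniformly on $[-1,-\gamma]\cup[\gamma,1]$, so $\Delta=0$. ∎

Thus the ratio of Theorems 2.1 and 3.1 is either 1 or $1/2$ for rules on pairs. We finally require the algorithm to use $P$ itself, as in [2, 24]. A *similarity rule* is a symmetric rule with $P(a,a)=+1$ that has three labels on which it is pairwise $-1$. Assigning two dissimilar labels at random gives agreement $1/2$.

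THEOREM 4.1. *Let $P$ be a similarity rule, and consider maximizing agreements over labelings $V\to D$.*

*(a) If $P$ has margin $\gamma>0$, there is a $\bigl(\frac12+\Omega(\gamma/\log(2/\gamma))\bigr)$-approximation algorithm that uses at most three labels.*

*(b) If $P$ has zero margin and finite VC dimension, it is Unique Games-hard to distinguish $OPT\ge1-\varepsilon$ from $OPT\le\frac12+\varepsilon$, for every small $\varepsilon>0$.*

*(c) If $P$ has infinite VC dimension, there is a $\frac35$-approximation algorithm, which outputs the similarity graph of a labeling.*

*Moreover, if the margin is zero, no fixed number of labels guarantees a ratio above $1/2$, regardless of running time.*

*Proof.* Part (b) follows from Lemma 4.1 and Theorem 3.1 with $Q=P$.

For the other parts, write the agreement of a labeling $f$ as $(1+A)/2$, where $A=\mathrm E[sP(f(u),f(v))]$. Put $W=\mathrm E[s]$. A single label gives $A=W$. Three dissimilar labels assigned at random give $A=-W/3$ in expectation.

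*(a)* If similarity is transitive, the problem is correlation clustering, possibly with a bound on the number of clusters. Merging clusters at random into three retains at least $2/3$ of $OPT$. The 0.7666-approximation for 3-clustering [24, Theorem 2.2] then gives a ratio above $0.51$.

Otherwise there are labels $a,b,c$ such that $b$ is similar to both $a$ and $c$, while $a$ and $c$ are dissimilar. Given $z\in\{\pm1\}^V$, put $Z=\mathrm E[sz_uz_v]$. Labeling the two sides of $z$ by $a$ and $c$ gives $A=Z$. Alternatively, label a randomly chosen side by $b$, and give each vertex of the other side an independent uniform label from $\{a,c\}$. This gives $A=(3W-Z)/4$ in expectation. Using this scheme with probability $4/13$, and three random dissimilar labels otherwise, gives $-Z/13$. So we can always attain $|Z|/13$, and in particular agreement $1/2$.

If $OPT<1-\gamma/4$, agreement $1/2$ suffices. Otherwise let $x_v=(p+q)/2$ and $y_v=(p-q)/2$, where $p,q$ are the margin vectors of the optimal label of $v$. Since $P$ is symmetric,
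$$\mathrm E\bigl[s(x_u\cdot x_v-y_u\cdot y_v)\bigr]\ge\gamma\,OPT-(1-OPT)\ge\gamma/2.$$
By solving two semidefinite programs, we can therefore find vectors $o_v$ in the unit ball with $|\mathrm E[s\,o_u\cdot o_v]|\ge\gamma/4$.

We round them as Charikar and Wirth do [6]. Take a standard Gaussian vector $g$ and put $\Lambda^2=4\ln(24/\gamma)$. Given $g$, choose the $z_v$ independently, with mean $g\cdot o_v/\Lambda$ truncated to $[-1,1]$. Truncating $g\cdot o_v$ at $\pm\Lambda$ changes it by at most $\sqrt2e^{-\Lambda^2/4}$ in $L^2$. Hence
$$|\Lambda^2\,\mathrm E[z_uz_v]-o_u\cdot o_v|\le3e^{-\Lambda^2/4}=\gamma/8 .$$
It follows that $\mathrm E|Z|\ge\gamma/(8\Lambda^2)$, which proves (a).

*(c)* A hereditary graph class whose closed neighborhoods have unbounded VC dimension contains all bipartite graphs, all their complements, or all split graphs [4]. Apply this to the similarity graphs of finite sets of labels.

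Divide $V$ at random into two sides. Give each crossing pair its heavier sign, and make each side a clique or an independent set as the class requires. Let $Y\le1$ be the sum, over unordered pairs, of the absolute net signed weight. Then $OPT\le(1+Y)/2$, and our solution has expected $A=Y/2+cW$ with $c\in\{-\frac12,0,\frac12\}$.

If $c=-\frac12$, use a single label instead with probability $1/3$. If $c=\frac12$, use three random dissimilar labels instead with probability $3/5$. In each case the expected $A$ is at least $Y/5$. The ratio is at least $(1+Y/5)/(1+Y)\ge3/5$.

For the last assertion, apply Lemma 3.1 with $\Delta=1$. Let $V$ consist of two copies of $\Omega$. Choose $s$ uniformly and draw the pair from $\nu_s$. The identity labeling has $A\ge t$. A labeling with $k$ labels has constant predictions on each of $k^2$ rectangles, so it has $A\le k^2\delta$. Let $t\to1$ and $\delta\to0$. ∎

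### 4.1 Examples.

Part (a) covers overlapping clustering in which each vertex joins between one and $p$ clusters, by rescaling the kernel $|a\cap b|-\frac12$. It also covers Hamming distance at most $p$ in unbounded dimension, and distance at most $p$ in an unweighted tree. For these two rules, $e^{-\mathrm{dist}(a,b)}$ is positive semidefinite, and we subtract the constant $e^{-p-1/2}$.

Part (b) covers intersecting intervals, points of $\mathbb R^n$ at distance at most 1, and unit vectors of $\mathbb R^{n+1}$ with nonnegative inner product, for each fixed $n\ge1$. These rules are defined by polynomial inequalities and contain arbitrarily large greater-than matrices, whose margins tend to zero [8]. Hardness does not require an order inside the rule. Point–line incidence in the plane contains no large greater-than matrix, yet it has unbounded communication complexity [11]. So part (b) also applies to points and lines that are similar when equal or incident. For all of these rules, the trivial ratio $1/2$ is optimal.

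## References

[1] P. Austrin and J. Håstad. On the usefulness of predicates. *ACM Trans. Comput. Theory*, 5(1), 2013.

[2] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56, 2004.

[3] R. Bourneuf, A. Kiladjian, and S. Thomassé. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.

[4] N. Bousquet, A. Lagoutte, Z. Li, A. Parreau, and S. Thomassé. Identifying codes in hereditary classes of graphs and VC-dimension. *SIAM J. Discrete Math.*, 29, 2015.

[5] M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *JCSS*, 71, 2005.

[6] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *Proc. 45th FOCS*, 2004.

[7] V. Chatziafratis and K. Makarychev. Triplet reconstruction and all other phylogenetic CSPs are approximation resistant. *Proc. 64th FOCS*, 2023.

[8] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51, 2003.

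[9] D. García-Soriano and A. Miyauchi. Hermite brings a laptop: analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453, 2026.

[10] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 42, 1995.

[11] M. Göös, N. Harms, F. K. Richter, and A. Sofronova. No constant-cost protocol for point–line incidence. arXiv:2604.03805, 2026.

[12] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: every ordering CSP is approximation resistant. *SIAM J. Comput.*, 40, 2011.

[13] J. Håstad. Every 2-CSP allows nontrivial approximation. *Computational Complexity*, 17, 2008.

[14] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

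[15] M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. *Israel J. Math.*, 189, 2012.

[16] S. Khot. On the power of unique 2-prover 1-round games. *Proc. 34th STOC*, 2002.

[17] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37, 2007.

[18] N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combin. Probab. Comput.*, 18, 2009.

[19] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 171, 2010.

[20] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013.

[21] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[22] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *Proc. 40th STOC*, 2008.

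[23] N. Srebro, J. Rennie, and T. Jaakkola. Maximum-margin matrix factorization. *Proc. NIPS*, 2004.

[24] C. Swamy. Correlation clustering: maximizing agreements via semidefinite programming. *Proc. 15th SODA*, 2004.
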